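# Feedback demodulation: On reaching the Helstrom limit one copy at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two pure states can be discriminated at the Helstrom limit by measuring their copies one after another with classical feedback. We characterize the larger alphabets for which this remains possible. For $M$ linearly independent, pairwise nonorthogonal pure states with positive priors, and any $n\ge3$ copies, it is possible if and only if the alphabet is a tensor product of binary alphabets carrying independent bits. The same holds without linear independence when $n\ge M+1$. With two copies there are exceptions for every $M\ge3$.

We apply this to feedback receivers that store the received light and tap it adaptively through multimode interferometers. With any fixed number of taps, they approach the Helstrom limit of a coherent-state format only if it consists of independent bits on orthogonal modes. For equiprobable pulse-position modulation (PPM) with $M\ge3$, the gap is uniform in the number of taps. We also find an ideal conditional pulse nulling receiver that is optimal among all slot-by-slot PPM receivers, for fixed $M$, as the photon number grows.

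## I. Demodulation under classical feedback

Helstrom's bound [1] gives the smallest error probability with which a set of quantum states can be identified, but it does not supply a receiver. For two coherent states, Dolinar [2] reached the bound with a photon counter and a feedback-controlled local oscillator. A general principle lies behind this. Copies of one of two pure states can be measured individually, with classical feedback, at no loss relative to a joint measurement [3], [4], and a laser pulse is a train of identical weak time slices [5].

For PPM, Dolinar's pulse nulling receiver [6] comes within a factor of two of the bound at high photon number. Guha, Habif and Takeoka [7] placed these designs in one family, the conditional pulse nulling (CPN) receiver, which includes a phase-sensitive amplifier (PSA). They suggested that optimal feedback might reach the quantum limit for every coherent-state format. Nulling does attain the optimal error exponent [8], and dynamic programming improves its PPM performance [9]. The exact limit can be approached if the slices are fed to a quantum computer [10].

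Without quantum memory there are obstructions. The two-copy trine of Peres and Wootters [11] has a gap [12], and other examples and optimality conditions are known for product states [13]–[15]. Nakahira, Kato and Usuda [16] found a gap numerically for ternary phase-shift keying by cutting the pulse in two, and proposed PPM and arbitrary priors for further study. Wang and Liu [17] recently proved a gap in mutual information for weak ternary signals.

In this paper we prove a converse to the two-state theorem of [4]. The main step shows that if no optimality is lost after three consecutive slices, the overlaps of the states define a hypercube. Section II states the classification and Section III proves it. Section IV treats receivers with optical storage, and then PPM. Throughout, states are pure, devices are ideal, and each copy or slice is measured once.

## II. Sequential receivers and the Helstrom bound

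An *alphabet* consists of unit vectors $\phi_1,\dots,\phi_M$ with $0<|\langle\phi_a|\phi_b\rangle|<1$ for $a\ne b$, and priors $p_a>0$. Its Gram matrix $F$ is a *cube* if the states can be rephased and labelled by $\{0,1\}^r$, $r\ge0$, so that

$$F_{ab}=\prod_{i=1}^r f_i^{|a_i-b_i|},\qquad 0<f_i<1 .$$

It is a *bit alphabet* if, in addition, the bits $a_i$ are independent under the prior. The $r$ coordinate cuts of a cube are determined by the metric $-\ln|F_{ab}|$. A *sequential receiver* measures the copies in order, using arbitrary measurements chosen from the earlier outcomes.

**Theorem 1.** *Let $t_0\ge1$ be the least integer for which the vectors $\phi_a^{\otimes t_0}$ are linearly independent, and let $n\ge t_0+2$. A sequential receiver attains the $n$-copy Helstrom bound if and only if the alphabet is a bit alphabet. Every other alphabet has a positive gap, even if the first $n-2$ copies are measured jointly.*

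Distinct coherent states have $t_0=1$. In general $t_0\le M-1$ for $M\ge2$. To isolate $\phi_a^{\otimes(M-1)}$, take the tensor product, over $b\ne a$, of vectors orthogonal to $\phi_b$ but not to $\phi_a$.

### A. The decision tree

Amplitude vectors are rows. The symbols $\circ$ and $/$ denote entrywise product and quotient, $F^{\circ t}$ is an entrywise power, and $J$ is the all-ones matrix.

Refining a measurement cannot hurt, so we take all effects to have rank one. A measurement on states with Gram matrix $F$ is then equivalent to a decomposition $F=\sum_j z^{j\dagger}z^j$. Here $z^j_a$ is the amplitude of outcome $j$ under hypothesis $a$.

Attach to each node of a receiver's decision tree the matrix

$$H=z^\dagger z\circ R .$$

Now $z_a$ is $\sqrt{p_a}$ times the product of the amplitudes so far, and $R$ is the Gram matrix of the unmeasured systems. Each node is the sum of its children. The root $G$ is the weighted Gram matrix of the full signals. In all our applications it is positive definite and has no zero entry. At a leaf $R=J$, and the success probability is $\sum_{\rm leaves}\max_a|z_a|^2$.

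By Carathéodory's theorem, $M^2+1$ outcomes per node suffice to reproduce both its matrix and its contribution to the success probability. Trees of fixed depth can therefore be drawn from a compact set, and the best one exists. To prove a positive gap, it is enough to exclude exact attainment.

### B. The optimality certificate

The following is a Gram-matrix form of the standard optimality conditions [18], [19].

**Lemma 1.** *There is a unique factorization $G=\Gamma C\Gamma$ in which $\Gamma$ is positive definite with unit diagonal and $C$ is positive and diagonal. The Helstrom success probability is $\operatorname{Tr}C$. A receiver attains it exactly when every leaf vector is a multiple of a row $\Gamma_l$ of $\Gamma$.*

*Proof.* On positive definite matrices with unit diagonal, $\operatorname{Tr}\Gamma^{-1}G$ is strictly convex and diverges at the boundary. It therefore has exactly one stationary point. Stationarity says that $\Gamma^{-1}G\Gamma^{-1}$ is diagonal. By Cauchy–Schwarz,

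$$|z_a|^2\le z\Gamma^{-1}z^\dagger , \tag{1}$$

with equality exactly when $z\propto\Gamma_a$. Summing over leaves gives the bound $\operatorname{Tr}\Gamma^{-1}G=\operatorname{Tr}C$. The decomposition $G=\sum_lC_{ll}\Gamma_l^\dagger\Gamma_l$ attains it. ∎

We call $\Gamma$ the *certificate*. Put

$$\mathcal S=\{\Gamma C'\Gamma:\ C'\text{ complex diagonal}\},$$

and let $\mathcal S^+$ be its positive semidefinite part, where $C'\ge0$. Every node of an optimal receiver lies in $\mathcal S^+$.

For $H=\Gamma C'\Gamma\in\mathcal S^+$, call $K=\{l:C'_{ll}>0\}$ the *core* of $H$. The rows $\Gamma_l$, $l\in K$, form a basis of the row space of $H$. We use four facts.

**(a)** An element of $\mathcal S$ is determined by its diagonal. Indeed, the matrix $(|\Gamma_{la}|^2)$ is positive definite by the Schur product theorem.

**(b)** No element of $\mathcal S^+$ is positive definite on a nonempty proper index set $A$ and zero elsewhere. Its core would have size $|A|$ and, since $\Gamma_{ll}=1$, would equal $A$. Then $\Gamma$ and $G$ would be block diagonal.

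**(c)** The matrix $H_{KK}=\Gamma_{KK}C'_{KK}\Gamma_{KK}$ is positive definite. At a node of an optimal receiver it describes, up to normalization, a *core alphabet* with certificate $\Gamma_{KK}$. The subtree below the node is optimal for that alphabet, because its leaves are multiples of rows indexed by $K$.

**(d)** Call $R$ *regular* if, after identical states are grouped into classes, the class representatives are linearly independent. Entrywise products of regular matrices are regular. If $R$ is regular and $z$ has no zero entry, the core of $z^\dagger z\circ R\in\mathcal S^+$ contains exactly one hypothesis from each class, by (c) and a rank count. For $l$ in the core, $\Gamma_{la}/z_a$ is constant on each class.

## III. The sequential receiver on identical slices

**Proposition 1.** *Suppose the signals contain $n\ge3$ identical slices, possibly followed by other systems. Group hypotheses with identical slice states into $m$ classes, and let $F$ be the $m\times m$ Gram matrix of one slice. Assume that $0<|F_{ab}|<1$ for $a\neq b$ and that $F^{\circ(n-2)}$ is nonsingular.*

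*Suppose a receiver attaining the Helstrom bound begins by measuring the first $n-2$ slices, then the next, and then the last. Then $F$ is a cube. After proportional outcomes are merged, the combined measurement on the $n$ slices is a product of two-outcome measurements, one for each bit, with no zero amplitudes.*

The proof occupies Subsections A–C.

### A. From three slices to arbitrarily many

Put $\tau=n-2$. Regard an $m\times m$ matrix as an $M\times M$ matrix that is constant on pairs of classes, and define

$$\mathcal F=\{E:\ E\circ G\in\mathcal S\},\qquad \mathcal F_t=F^{\circ t}\circ\mathcal F .$$

The space $\mathcal F$ contains $J$ and is closed under adjoints. By (a), its elements are determined by their diagonals, so $\dim\mathcal F\le m$.

For $t=\tau,\tau+1,\tau+2$, the receiver decomposes the nonsingular matrix $F^{\circ t}$ into terms $z^\dagger z\in\mathcal F_t$. Some $m$ of these vectors are independent, so their outer products form a basis of $\mathcal F_t$. A combination of the basis elements has rank equal to its number of nonzero coefficients. After merging proportional outcomes, we thus have

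$$F^{\circ t}=\sum_{l=1}^m z^{l\dagger}z^l,\qquad \mathcal F_t=\operatorname{span}\{z^{l\dagger}z^l\}, \tag{2}$$

with independent vectors $z^l=z^l(t)$. They are unique up to order and phases. Positive semidefinite elements of $\mathcal F_t$ have nonnegative coefficients in this basis.

*No amplitude vanishes.* Fix $a$ and let $\mathcal Z_t=\operatorname{span}\{z^l(t):z^l_a(t)=0\}$. Its dimension is that of the space of $E\in\mathcal F$ with zero $a$th row, so it does not depend on $t$. Let $D_b$ be the diagonal matrix formed from row $b$ of $F$.

Suppose $z=z^l(\tau)$ has $z_a=0$. Then $F\circ z^\dagger z$ is a positive semidefinite element of $\mathcal F_{\tau+1}$ with zero $(a,a)$ entry, so its row space lies in $\mathcal Z_{\tau+1}$. Writing $F=\sum w^\dagger w$ shows that this row space contains every $w\circ z$, and hence every $zD_b$. Thus $\mathcal Z_\tau D_b=\mathcal Z_{\tau+1}$ for all $b$.

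It follows that $\mathcal Z_\tau$ is invariant under each $D_bD_c^{-1}$. For $b\ne c$, this matrix has the distinct entries $1/F_{cb}$ and $F_{bc}$ in positions $b$ and $c$. Hence $\mathcal Z_\tau$ is a coordinate subspace $\mathbb C^A$, with $a\notin A$.

If $A$ were nonempty, the sum $E$ of the corresponding $z^{l\dagger}z^l$ would dominate a positive multiple of $F^{\circ\tau}$ on $A$, and vanish elsewhere. Since $G/F^{\circ\tau}$ is positive semidefinite, $E\circ(G/F^{\circ\tau})$ would contradict (b). So no amplitude vanishes, and *an element of $\mathcal F_t$ is determined by any one of its rows*, for every $t$.

*Extension to all $t\ge\tau$.* Define invertible matrices $T_{ab}(s)$ by

$$E_{a\cdot}=E_{b\cdot}\,T_{ab}(s)\qquad(E\in\mathcal F_{\tau+s}).$$

With $T_{ab}=T_{ab}(0)$, we have $T_{ab}(s)=D_b^{-s}T_{ab}D_a^s$ and $T_{bc}(s)T_{ab}(s)=T_{ac}(s)$. For $s=0,1,2$ these matrices commute, because the $z^l(\tau+s)$ are common eigenvectors. Commutation tests of this kind are familiar from the theory of tensor rank [20].

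The relation $T_{ab}(s)T_{bc}(s)=T_{ac}(s)$ rearranges to

$$X^sY^s=W^s, \tag{3}$$

where

$$X=T_{ab}^{-1}D_bD_c^{-1}T_{ab},\qquad Y=T_{bc}D_aD_b^{-1}T_{bc}^{-1},\qquad W=D_aD_c^{-1}.$$

The cases $s=1,2$ give $X^2Y^2=XYXY$, so $XY=YX$. Therefore (3) holds for every $s$.

Fix $b$ and $t=\tau+s$, and put $B=F^{\circ t}$. Since $T_{bc}(s)=T_{cb}(s)^{-1}$, the matrices $T_{ab}(s)$ generate a commutative algebra $\mathcal T$. Commutativity and the defining row relations give $B\mathcal T\subseteq\mathcal F_t$. The $T_{ab}(s)$ are independent, because they carry row $b$ of $B$ to its $m$ independent rows. Hence $B\mathcal T=\mathcal F_t$.

Thus $B^{-1/2}\mathcal F_tB^{-1/2}$ is commutative, closed under adjoints and $m$-dimensional. It is the diagonal algebra of some orthonormal basis. This proves (2) for every $t\ge\tau$. The amplitudes are again nonzero, since any row determines an element. We may now let $t\to\infty$, although the receiver has only $n$ slices.

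### B. The metric defined by the overlaps

Let $S^k\in\mathcal F$ be the element whose diagonal is the $k$th unit vector. Then $\sum_kS^k=J$, and

$$\bar z^l_az^l_b=F_{ab}^t\sum_kS^k_{ab}|z^l_k|^2 . \tag{4}$$

As $t\to\infty$, the $z^l$ become orthonormal by (2). By (4), each concentrates on one coordinate. Label and rephase them so that $z^l_k\to\delta_{lk}$ and $z^l_l>0$.

Write $z'^j=z^j(t+1)$ and $F\circ z^{l\dagger}z^l=\sum_j\theta_jz'^{j\dagger}z'^j$, with $\theta_j\ge0$. The diagonal entries give $|z^l_k|^2=\sum_j\theta_j|z'^j_k|^2$, so $\theta_j\to\delta_{jl}$. In entry $(l,b)$, Cauchy–Schwarz bounds the terms with $j\ne l$ by

$$\Big(\sum_{j\ne l}\theta_j|z'^j_l|^2\Big)^{1/2}|z^l_b|=o(|z^l_b|).$$

Consequently $z^l_b(t+1)/z^l_b(t)\to F_{lb}$.

Put $s_{lb}=S^l_{lb}$. By (4), $z^l_k=O(|F_{lk}|^t)$. If $s_{lb}$ were zero, (4) would make $z^l_b/F_{lb}^t$ decay exponentially, contrary to the ratio just found. Hence

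$$z^l_b\sim s_{lb}F_{lb}^t,\qquad s_{lb}\ne0 . \tag{5}$$

Substitution in (4) shows that $(F_{al}F_{lb}/F_{ab})^t$ converges. Its base must be $1$ or have modulus below $1$. So $d(a,b)=-\ln|F_{ab}|$ is a metric. Writing $[a,b]=\{l:d(a,l)+d(l,b)=d(a,b)\}$, we obtain

$$
\begin{aligned}
&F_{ab}=F_{al}F_{lb}\ \text{ and }\ S^l_{ab}=\bar s_{la}s_{lb} &&\text{if } l\in[a,b],\\
&S^l_{ab}=0 &&\text{otherwise.}
\end{aligned}\tag{6}
$$

Call a pair $a\ne b$ an *edge* if $[a,b]=\{a,b\}$. By repeated subdivision, any two points are joined by a geodesic made of edges.

For an edge, (4) says that every ratio $y^l=z^l_b/z^l_a$ solves

$$y=F_{ab}^t\,(s_{ab}+\bar s_{ba}|y|^2). \tag{7}$$

There are at most two solutions, since $|y|^2$ obeys a quadratic equation and determines $y$. They are $y^a\to0$ and $y^b\to\infty$. Comparing with (5) gives

$$d(l,b)-d(l,a)=\pm d(a,b)\quad\text{for every }l, \tag{8}$$

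and $y^l=y^a$ for large $t$ whenever $l$ is nearer to $a$.

Each edge thus defines a *cut* of the classes, according to the nearer endpoint, as in Djoković's study of hypercube subgraphs [21]. Put $\eta_{ab}=z^a_b/z^a_a$. For large $t$, the ratio $z^l_k/z^l_l$ is the product of the $\eta$'s along any geodesic from $l$ to $k$. In particular, $s$ is multiplicative along geodesics.

### C. The metric space is a hypercube

*Adjacent edges lie in exactly one square.* Let $(b,a)$ and $(a,c)$ be edges with $b\ne c$. Since $b\notin[a,c]$, (8) gives $a\in[b,c]$.

Let $k\in[b,c]$, and apply (8) to $k$ and both edges. Three of the four choices of signs force $k=a$, $b$ or $c$. The fourth gives

$$d(k,b)=d(a,c),\qquad d(k,c)=d(a,b),\qquad d(k,a)=d(b,c).$$

Call such points *opposite* to $a$. This list of the points of $[b,c]$ leaves none strictly between $b$ and $k$, or between $k$ and $c$. Both pairs are therefore edges. Comparing the two geodesics from $b$ to $c$, and the two from $k$ to $a$, gives

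$$s_{ba}s_{ac}=s_{bk}s_{kc},\qquad s_{kb}s_{ba}=s_{kc}s_{ca}. \tag{9}$$

Hence $s_{bk}s_{kb}=s_{ac}s_{ca}$.

For an edge, put

$$\xi_{uv}=\frac{\bar s_{vu}|\eta_{uv}|^2}{s_{uv}}\sim\overline{s_{uv}s_{vu}}\,|F_{uv}|^{2t}.$$

Apply (4) to the pair $(b,c)$ with $l=b$. Use (7) on the left and (6) on the right, and divide by $(z^b_b)^2F_{bc}^ts_{bc}$. The result is

$$(1+\xi_{ba})(1+\xi_{ac})=1+\xi_{ba}+\xi_{ba}\xi_{ac}+\sum_{k\ \rm opposite}\xi_{bk}.$$

Thus $\sum_k\xi_{bk}/\xi_{ac}=1$. Each term tends to $1$, so there is exactly one opposite point $k$. The same argument applies to the edges $(a,b)$ and $(b,k)$. Hence $[b,c]=[a,k]=\{a,b,c,k\}$.

*Opposite edges define the same cut.* Given $l$, let $v$ be a vertex of the square nearest to $l$. The exponential rates in (4) give

$$d(l,b)+d(l,c)\ge d(b,c)+2d(l,v).$$

As $v\in[b,c]$, the triangle inequalities through $v$ must be equalities. The other diagonal is treated in the same way. So $d(l,\cdot)=d(l,v)+d(v,\cdot)$ on the square. It follows that $l$ is nearer to $a$ than to $b$ exactly when it is nearer to $c$ than to $k$.

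*The cube.* Let there be $r$ distinct cuts. Moving edges across squares shows that each cut is defined by an edge at every vertex. An edge crosses only its own cut, because any other edge $(a,b)$ at an endpoint of $(a,c)$ has $c$ on the side of $a$. Distinct points are separated by the first edge of a geodesic between them.

The cuts therefore identify the classes with all of $\{0,1\}^r$, and the edges with the edges of that cube. Parallel edges have equal length. Rephase the states so that $F_{0a}>0$ for every $a$, which leaves $\mathcal F$ unchanged. By (6), every edge then has a positive overlap, and $F=\bigotimes_iF_i$ with $2\times2$ Gram matrices $F_i$.

*The measurement.* The identity $\sum_kS^k=J$ gives $s_{uv}+\bar s_{vu}=1$ on each edge. Compare its $(b,c)$ entry with $(s_{ba}+\bar s_{ab})(s_{ac}+\bar s_{ca})=1$. This yields $\bar s_{kb}s_{kc}=s_{ba}\bar s_{ca}$. Adding the first identity in (9) gives $s_{kc}=s_{ba}$.

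Parallel oriented edges thus have the same value of $s$. By (6), each $S^k$ is a tensor product, and $\mathcal F=\bigotimes_i\mathcal F^{(i)}$. Each factor is two-dimensional, is closed under adjoints and contains the all-ones matrix.

Two Hermitian forms, one of them positive definite, can be diagonalized together. So $F_i^{\circ n}$ is a sum of two positive rank-one elements of $F_i^{\circ n}\circ\mathcal F^{(i)}$. Their tensor products must be the terms of (2) at $t=n$. This proves Proposition 1. ∎

### D. Independence of the bits

**Lemma 2.** *Let $R$ be regular, and let $z$ have no zero entry. Let $B$ be the Gram matrix of a system with two distinct nonorthogonal states, selected by a nonconstant bit $x_a$. Suppose a two-outcome measurement of that system, with nonzero amplitudes $\zeta^\pm(x)$, splits the node $H=z^\dagger z\circ B\circ R$ into $H^+,H^-\in\mathcal S^+$. If the core alphabets of $H^\pm$ are bit alphabets, so is that of $H$.*

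*Proof.* Restrict everything to the core of $H$, using (c) and (d). Each class of $R$ now has at most two members, distinguished by $x$. Put $z^\pm_a=z_a\zeta^\pm(x_a)$ and $\mu=\zeta^+/\zeta^-$. Then $\mu(0)\ne\mu(1)$. The cores $K^\pm$ of $H^\pm$ together contain every hypothesis.

Suppose first that all classes are singletons. Then $R$ is a cube and both $|z^\pm|^2$ are product weights. Thus $|\mu(x)|^2$ is a positive product function with at most two values, so it depends on at most one coordinate.

If it were constant, $H^+$ would be proportional to $U^\dagger H^-U$ for a nonscalar diagonal unitary $U$. Uniqueness in Lemma 1 would give $U^\dagger\Gamma U=\Gamma$, making $\Gamma$ and $H$ block diagonal, which is impossible. Hence $x$ is a coordinate cut. Then $B\circ R$ is a cube and $|z|^2$ is a product weight.

Suppose next that some class has two members. The certificate of a bit alphabet is, up to phases, a tensor product of binary certificates, so it has no zero entry. If $l\in K^+\cap K^-$, then by (d) both $\Gamma_l/z^+$ and $\Gamma_l/z^-$ would be nowhere-zero functions of the class. So would $\mu(x)$, a contradiction.

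Every class is therefore a pair $\{l,j\}$ with $l\in K^+$ and $j\in K^-$. By (d),

$$\Gamma_{lj}=z^+_j/z^+_l,\qquad \Gamma_{jl}=z^-_l/z^-_j .$$

Their product is $\mu(x_j)/\mu(x_l)=|\Gamma_{lj}|^2\in(0,1)$. This forces $x_l$ to be the same in all classes. The equality $|\Gamma_{lj}|=|\Gamma_{jl}|$ then makes $|z_j/z_l|$ the same in all classes. So $x$ is one more independent bit. ∎

*Proof of Theorem 1.* For a bit alphabet, an isometry splits each copy into $r$ qubits. The certificate and $\operatorname{Tr}C$ factorize. Applying the optimal binary sequential measurement [4] to each bit therefore attains the bound.

Conversely, suppose the bound is attained. By Proposition 1, $F$ is a cube, and the whole measurement can be rewritten as $r$ consecutive binary measurements. The new intermediate nodes are sums of leaves, so they lie in $\mathcal S^+$. Each leaf has a one-point core, which is a bit alphabet with $r=0$. Applying Lemma 2 from the leaves to the root shows that the bits are independent. ∎

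### E. Two copies do not suffice

Let $\Gamma_\rho=(1-\rho)I+\rho J$ for $0<\rho<1$. This is the certificate of $M$ equiprobable states with common overlap

$$f(\rho)=1-\frac{(1-\rho)^2}{1+(M-1)\rho^2}.$$

Direct multiplication shows that the matrices $E=(\Gamma_\rho C'\Gamma_\rho)/\Gamma_\rho^2$, with $C'$ diagonal, are exactly those satisfying

$$E_{ab}=\bar E+\sigma(\rho)(E_{aa}+E_{bb}-2\bar E)\qquad(a\ne b). \tag{10}$$

Here $\bar E$ is the mean diagonal entry, and

$$\sigma(\rho)=\frac12-\frac{M\rho(1-\rho)}{2(1+\rho)\,(2+(M-2)\rho)} .$$

Take two copies of states with overlap $f(y)$, and define $\rho$ by $f(\rho)=f(y)^2$. Then $\rho\sim2y^2$ as $y\to0$, and $1-\rho\sim\sqrt2\,(1-y)$ as $y\to1$. So $\sigma(y)-\sigma(\rho)$ changes sign, and vanishes at some $y\in(0,1)$.

At that value, measure the first copy with amplitudes proportional to the rows of $\Gamma_y$. By (10), every resulting node lies in $\mathcal S^+$. A measurement of the second copy then splits it into optimal leaves.

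For every $M\ge3$, this equiangular alphabet is not a cube, yet it is demodulated optimally from two copies. The threshold $n=3$ for linearly independent states is therefore sharp. The identity behind the example is an instance of the star–triangle relation of the Potts model [22].

## IV. The conditional pulse nulling receiver

### A. The CPN receiver with optical storage

Consider distinct coherent states with amplitudes $\alpha_1,\dots,\alpha_M$ in finitely many temporal, spatial or polarization modes. A *$q$-stage receiver* first stores the entire symbol. In each stage it uses its record to choose a passive multimode splitter. Up to unitaries on the outputs, the splitter taps $A^{1/2}\alpha$ from the stored field $\alpha$ and keeps $(I-A)^{1/2}\alpha$, where $0\le A\le I$. The last stage taps everything.

The tapped light is released, with a common envelope in all modes, to a feedback receiver without quantum memory. That receiver may contain interferometers, local oscillators, instantaneous PSAs and detectors, all under arbitrarily fast control. When a symbol consists of finitely many modulated pulses, the CPN receiver of [7] is the case of one stage per pulse slot.

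For every $n$, the released light divides into $n$ identical slices. We enlarge the class of receivers by allowing an arbitrary joint measurement on all modes of each slice, and call the result a *$(q,n)$ receiver*.

**Theorem 2.** *Let all priors be positive, and put $\Delta=\max_{a,b}\|\alpha_a-\alpha_b\|$. Fix $q\ge1$ and $n\ge3$ with $n>\Delta^2/2\pi$. The infimum error probability of $(q,n)$ receivers equals the Helstrom bound if and only if*

$$M=2^r,\qquad \alpha_a=\alpha_0+\sum_{i=1}^ra_ie_i\quad(a\in\{0,1\}^r),$$

*with complex-orthogonal $e_i$ and independent bits $a_i$. In that case $r$ Dolinar receivers attain the bound in one stage.*

*Proof.* Sufficiency follows from [2] and the factorization of the certificate.

For necessity, the splitters range over a compact set, so the infimum is attained. We show by induction on $q$ that attaining the bound forces a bit alphabet in which every $\langle\alpha_a-\alpha_c,\alpha_b-\alpha_c\rangle$ is real. With no stages left there is a single class, and the claim is trivial.

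Apply Proposition 1 to the first stage. Its slice Gram matrix is a cube, so $F_{ca}F_{ab}F_{bc}>0$. The phase of this product is

$$n^{-1}\operatorname{Im}\langle\alpha_a-\alpha_c,\,A(\alpha_b-\alpha_c)\rangle .$$

This number has magnitude below $2\pi$, so it is zero.

At each node after the first stage, the amplitudes are nonzero and the stored Gram matrix is regular. By (c), the induction hypothesis applies to its core alphabet. By (d), the core represents every stored amplitude. Adding the tapped and stored inner products proves that the original ones are real.

Now rewrite the first stage as consecutive binary measurements and apply Lemma 2 back to the root. The original alphabet is a bit alphabet, so its squared distances have the form $\sum_i|a_i-b_i|\ell_i^2$. Real inner products are determined by distances. Hence the amplitudes are the vertices of a box with complex-orthogonal edges. ∎

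### B. PPM with arbitrarily many stages

For PPM with $N$ photons per pulse, $\alpha_a$ is $\sqrt N$ times the $a$th unit vector. With equal priors and $g=e^{-N}$, the Helstrom bound is [1]

$$P_{e,\min}=\frac{M-1}{M^2}\Big[\sqrt{1+(M-1)g}-\sqrt{1-g}\Big]^2 .$$

**Theorem 3.** *For equiprobable PPM with $M\ge3$ and $N>0$, there are $\epsilon>0$ and $n_1$, depending only on $M$ and $N$, such that every $(q,n)$ receiver with $n\ge n_1$ has $P_e\ge P_{e,\min}+\epsilon$, whatever the value of $q$.*

*Proof.* Here $\Gamma=\Gamma_\rho$ with $f(\rho)=g$. At a node $H$, let $u_{ab}$ be the part of $\|\alpha_a-\alpha_b\|^2$ already measured, and put $u=\sum_{a<b}u_{ab}$. We claim that a nonzero node with sufficiently small $u>0$ cannot lie in $\mathcal S^+$.

Suppose it does, and scale $E=H/G$ so that $\bar E=1$. Its entries are nonnegative, and $E_{ab}=\sqrt{E_{aa}E_{bb}}\,e^{u_{ab}/2}$. Summing (10) over pairs gives

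$$\frac12\sum_{a<b}\big(\sqrt{E_{aa}}-\sqrt{E_{bb}}\big)^2=\sum_{a<b}\sqrt{E_{aa}E_{bb}}\,\big(e^{u_{ab}/2}-1\big). \tag{11}$$

The right side is $O(u)$. Hence $E_{aa}\to1$ as $u\to0$, and both sides are at least $u/4$ for small $u$. Also,

$$(\sigma-\tfrac12)(E_{aa}+E_{bb}-2)=E_{ab}-\tfrac12(E_{aa}+E_{bb})=O(u).$$

Since $\sigma\ne\frac12$ and $M\ge3$, this gives $E_{aa}-1=O(u)$ for every $a$. The left side of (11) is then $O(u^2)$, which proves the claim.

Choose $u_0>0$ so that the claim holds on $[u_0,2u_0]$ and $2u_0<M(M-1)N$. Along each branch, $u$ rises from $0$ to $M(M-1)N$ in steps of at most $M(M-1)N/n$. For large $n$, we can stop every branch at its first node with $u\in[u_0,2u_0]$.

Let $V(H)$ be the largest success weight obtainable from any decomposition of $H$. It is upper semicontinuous, because $M^2+1$ terms suffice. By (1), $\operatorname{Tr}\Gamma^{-1}H-V(H)$ is positive outside $\mathcal S^+$.

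Consider the matrices $z^\dagger z\circ R$ with $\|z\|=1$, where $R$ comes from a linear contraction of the amplitudes with $u\in[u_0,2u_0]$. They form a compact set, independent of $q$ and $n$, which by the claim misses $\mathcal S^+$. So $\operatorname{Tr}\Gamma^{-1}H-V(H)\ge\epsilon\operatorname{Tr}H$ at every stopped node. These nodes sum to $G$, and $\operatorname{Tr}G=1$. ∎

### C. The asymptotically optimal slot-by-slot PPM receiver

We now remove the storage and compute the penalty. Define $\delta_1=0$ and

$$\delta_{m+1}=\max_{0\le\pi\le1}\Big[\frac{m\pi}{1+\pi}+(1-\pi)\delta_m\Big]. \tag{12}$$

Induction gives $\delta_m\le m-1$, so the maximizer $\pi_m$ is positive.

**Theorem 4.** *For equiprobable PPM, let $P_e^*$ be the least error probability of receivers that measure the slots in order, with arbitrary quantum measurements and classical feedback. For fixed $M\ge2$,*

$$\lim_{N\to\infty}\frac{P_e^*}{P_{e,\min}}=2-\frac{4\delta_M}{M(M-1)} .$$

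*A CPN receiver without a PSA attains this limit.*

For $M=2,3,4$ the ratios are $1$, $4/3$ and $(1+2\sqrt3)/3\approx1.488$. The receiver of [6] has ratio $2$ for every $M$.

**The receiver.** Suppose all earlier slots are known to be empty, and $m\ge1$ slots follow the current one. Null the first $\ln(1/\pi_m)$ photons of the expected pulse. A click proves that the slot is empty, and the receiver starts afresh on the next slot. Otherwise, run a binary Dolinar receiver on the rest of the slot, with odds $\pi_m:1$ for empty against pulse.

- If it decides *pulse*, detect the remaining slots directly. Declare the current slot unless another one clicks.
- If it decides *empty*, null the remaining slots in turn until one fails to click, and then detect the rest directly. Declare that silent slot unless a later one clicks. If all $m$ nulled slots click, declare the current slot.

*Error analysis.* Let $w_m$ be the error probability summed over the hypotheses of an $m$-slot problem, so $w_1=0$. The Dolinar step has squared overlap $g/\pi_m$. By the binary Helstrom formula, its false-alarm and miss probabilities satisfy $\pi_mP_F+P_M\sim g/(1+\pi_m)$. The two branches above give

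$$w_{m+1}\le mg\,(\pi_mP_F+P_M)+\pi_m\binom m2g^2+(1-\pi_m)w_m .$$

By (12), $w_m\le(1+o(1))\,g^2\big[\binom m2-\delta_m\big]$. Since $P_{e,\min}\sim(M-1)g^2/4$, the receiver achieves the stated ratio.

*Converse.* Take expectations under the fictitious hypothesis that all slots are empty. Let $L$ be the pulse-to-empty likelihood ratio of one slot's outcome. Conditionally on the past, every measurement satisfies

$$\mathbb EL\le1,\qquad \mathbb E\sqrt L\ge\sqrt g .$$

The second inequality is the triangle inequality applied to the overlap of the two slot states. The summed error probability is at least

$$\mathbb E\Big[\sum_kL_k-\max_kL_k\Big]=\mathbb E\sum_k\min\Big(L_k,\max_{j<k}L_j\Big),$$

where an empty maximum is zero.

Let $U_m(x)$ be the least remaining cost when $m$ slots are left and the running maximum is $x$. Then $U_0=0$ and

$$U_{m+1}(x)=\inf\mathbb E\big[\min(L,x)+U_m(\max(L,x))\big].$$

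Put $\varphi(x)=x/(1+x)$. Cauchy–Schwarz, applied to $\sqrt{Lx}=\sqrt{\min(L,x)\max(L,x)}$, gives $\mathbb E\min(L,x)\ge g\varphi(x)$. We prove by induction that, uniformly in $x$ as $g\to0$,

$$U_m(x)\ge(1-o(1))\Big[mg\varphi(x)+g^2\Big(\binom m2-\delta_m\mathbf 1_{x\le g^{3/2}}\Big)\Big]. \tag{13}$$

The case $m=1$ is the bound just obtained. For the step from $m$ to $m+1$ there are three ranges.

*If $x>\sqrt g$,* the $g^2$ terms are negligible, and monotonicity of $\varphi$ suffices.

*If $g^{3/2}<x\le\sqrt g$,* we may assume that the cost is $O(g(x+g))$, since otherwise (13) already holds. Then $\mathbb E\min(L,x)=O(g(x+g))$ and $\mathbb E\varphi(L)=O(x+g)$. The first estimate gives $\mathbb E[\sqrt L;L\le x]=o(\sqrt g)$. With $\Lambda=g^{-1/4}$, the two estimates together give

$$\mathbb E[\sqrt L;\,x<L\le\Lambda]^2\le\Pr(L>x)\,\mathbb E[L;L\le\Lambda]=O\!\Big(\frac{g\Lambda(x+g)^2}{x}\Big)=o(g).$$

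Thus $\mathbb E[\sqrt L;L>\Lambda]\ge(1-o(1))\sqrt g$, and so $\Pr(L>\Lambda)\ge(1-o(1))g$. Hence $\mathbb E\varphi(\max(L,x))\ge\varphi(x)+(1-o(1))g$, which gives (13) for $m+1$.

*If $x\le g^{3/2}$,* put $\pi=\Pr(L>g^{3/2})$. By Cauchy–Schwarz,

$$(\sqrt g-g^{3/4})^2\le\mathbb E[\sqrt L;L>g^{3/2}]^2\le(1+\pi)\,\mathbb E\varphi(L).$$

The cost is therefore at least

$$(1-o(1))\,g^2\Big[\frac m{1+\pi}+\binom m2-(1-\pi)\delta_m\Big].$$

Since $g\varphi(x)=o(g^2)$, (12) completes the induction. Taking $m=M$ and $x=0$ in (13) proves Theorem 4. ∎

Two questions remain open. Theorem 2 fixes the number of stages, and we have removed that restriction only for PPM. We do not know whether some other format can approach its Helstrom limit as the number of stages tends to infinity. Likewise, Theorem 1 does not cover receivers that measure a copy weakly and return to it later. A negative result in either setting would need a substitute for identity (3) that does not rely on identical slices.
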